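# Finite-time control of the phase by a bounded heat feedback in phase field systems with singular potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the conserved and the nonconserved phase field systems of Caginalp type, with a possibly singular or nonsmooth potential. The only control is a heat source distributed over the whole body. We fix a reference trajectory that is sustained by a bounded heat source, satisfies natural bounds and, in the conserved case, has the same mass as the initial datum. We construct an explicit, bounded, memoryless feedback for which the closed-loop problem is well posed. It makes both the phase and the temperature coincide with the reference after a finite time, despite an unknown bounded disturbance in the energy balance. Near the reference, this holds whenever the amplitude $\rho$ of the feedback exceeds the bound on the disturbance, and this condition is sharp. For bounded sets of data and large $\rho$, the feedback can be tuned so that the reaching time is $O(\rho^{-1/2})$. For the quartic, logarithmic and double obstacle potentials, no control of the same amplitude achieves a better order. For superquadratic potentials, one choice of the parameters works for all initial data.

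**AMS (MOS) subject classification:** 35K86, 93B12, 93D40, 93C20, 80A22.

## 1. Introduction

Phase field systems couple the balance of energy with an evolution law for an order parameter $\varphi$ (see [6]). Denoting the relative temperature by $\chi$, we study the equations

$$\partial_t(\chi+\ell\varphi)-\Delta\chi=f+u,\tag{1.1}$$

$$\partial_t\varphi-\Delta\mu=0\quad\text{(conserved case)}\qquad\text{or}\qquad\partial_t\varphi+\mu=0\quad\text{(nonconserved case)},\tag{1.2}$$

$$\mu=-\nu\Delta\varphi+\xi+\pi(\varphi)-\gamma\chi,\qquad\xi\in\beta(\varphi),\tag{1.3}$$

in $\Omega\times(0,T)$, with homogeneous Neumann conditions. Here $u$ is the control and $f$ is a source known only up to a bounded error. The graph $\beta$ is maximal monotone and $\pi$ is Lipschitz continuous. The quartic, logarithmic and double obstacle potentials correspond to a linear $\pi$ and to

$$\beta(z)=z^3,\qquad\beta(z)=\ln\frac{1+z}{1-z},\qquad\beta=\partial I_{[-1,1]}.$$

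Sliding mode control was brought to these systems by Barbu, Colli, Gilardi, Marinoschi and Rocca [4], who treated the nonconserved case. They showed that a sign feedback in the energy balance forces a linear combination of $\chi$ and $\varphi$ onto a target in finite time. To bring the phase itself onto a target, they placed the feedback in the phase equation. The same is done in [8, 7] for a generalized Caginalp system and for the viscous Cahn–Hilliard system. For the conserved system, Colturato [10] (see also [9]) proved that a sign feedback in (1.1) drives the internal energy $\chi+\ell\varphi$ to a prescribed value. That paper is our starting point. A related minimal time problem is studied in [17].

In practice one supplies or removes heat, and one wishes to prescribe the phase. This leads to the following question. *Can a bounded feedback, acting only in the energy balance, impose a prescribed evolution of the phase exactly and in finite time?* In general, fixing a linear combination of $\chi$ and $\varphi$ does not suffice (Remark 2.7).

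We answer the question affirmatively, for both systems and for every graph $\beta$. The reference may depend on time and, for the double obstacle potential, may contain moving regions of pure phase. We also determine the sharp local threshold for the amplitude and, for the three potentials above, the optimal order of the reaching time.

Let us compare this with other results. Exponential stabilization of the conserved system is proved in [3], locally around stationary states, and in [2], semiglobally around trajectories. Both papers use regular potentials and controls in both equations. Open-loop controllability by one localized control is obtained in [1, 13] for nonconserved systems with single-valued nonlinearities, under growth or smallness restrictions. For controls acting directly in the Cahn–Hilliard equation, see [14]. For finite-time and sliding mode techniques in Hilbert spaces, see [12, 15, 18]. To our knowledge, none of these works gives finite-time convergence for a variational inequality that is actuated only through another equation. In return, our control acts on all of $\Omega$, as in [4, 10], and it uses both the phase and the temperature of the reference.

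Our feedback borrows two ideas from finite-dimensional control: terminal sliding manifolds (see, e.g., [11]) and Levant's quasi-continuous controllers [16]. Let $\eta$ and $w$ be the errors in the internal energy and in the phase. The sliding variable is $\eta+k\,\mathcal Nw$, where $\mathcal N$ is the inverse Neumann Laplacian or the identity, and the scalar $k$ diverges as the error vanishes.

The main difficulty is the term $k\,\mathcal N\partial_tw$, which a bounded control has to overcome. The equation cannot be linearized, and the monotonicity of $\beta$ controls $w$ but not $\partial_tw$. We use instead the fact that $\partial_t\varphi$ has half a time derivative in the Besov sense, a type of regularity that goes back to Savaré [19]. It bounds $\partial_tw$ by a power of the error times a square integrable function of time. That power is just large enough to close a Lyapunov estimate.

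Section 2 contains the assumptions and the statements. Sections 3 and 4 collect the basic estimates. Well-posedness and the local result are proved in Section 5, the results for large data in Sections 6 and 7, and the lower bound for the reaching time in Section 8.

## 2. Main results

### 2.1. Preliminary assumptions

Let $\Omega\subset\mathbb R^3$ be a bounded, connected, smooth open set. Let $T\in(0,+\infty]$ and $\ell,\nu,\gamma>0$. We put

$$H=L^2(\Omega),\qquad V=H^1(\Omega),\qquad W=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}.$$

The norm and the inner product of $H$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The latter also denotes the duality between $V^*$ and $V$. We assume that $\beta=\partial\widehat\beta$, where $\widehat\beta:\mathbb R\to[0,+\infty]$ is convex and l.s.c. with $\widehat\beta(0)=0$, and that $\pi=\widehat\pi'$ is Lipschitz continuous. For $v\in V$ we set

$$\mathcal J(v)=\frac\nu2\|\nabla v\|^2+\int_\Omega\widehat\beta(v).$$

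### 2.2. Operators

**The operator $\mathcal N$.** The following notation covers both cases of (1.2).

- *Conserved case.* We fix $m_0\in\operatorname{int}D(\beta)$ and set $X=\{v\in V^*:(v,1)=0\}$ and $Y=V$. For $v\in X$, $\mathcal Nv\in V$ is the function with zero mean such that $(\nabla\mathcal Nv,\nabla z)=(v,z)$ for all $z\in V$.
- *Nonconserved case.* We set $m_0=0$, $X=Y=H$ and $\mathcal N=I$.

In both cases $X$ is a Hilbert space for $(v,z)_X=(v,\mathcal Nz)$. For $v\in X$ and $z\in Y$, whenever the right-hand sides are finite,

$$\|\mathcal Nv\|_Y\le c\|v\|_X,\qquad|(v,z)|\le\|v\|_X\|z\|_Y,\qquad\|v\|^2\le\|v\|_X\|v\|_V,\tag{2.1}$$

$$\|v\|_X\le c\|v\|,\qquad\|\mathcal Nv\|_V\le c\|v\|_V,\qquad\|\Delta\mathcal Nv\|_Y\le c\|v\|_W.\tag{2.2}$$

**The function $p$.** Let $p(r)=1+\ln^2r$ for $0<r\le1$, and $p(r)=1$ for $r\ge1$. Then $p$ is nonincreasing and $r|p'(r)|\le p(r)$, so that $rp(r)$ is nondecreasing. Moreover,

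$$\int_0^R\frac{dr}{rp(r)}\le2+\ln R\quad(R\ge1),\qquad\int_0^R\frac{dr}{rp(r)}\le\frac1{|\ln R|}\quad(R<1).\tag{2.3}$$

**The feedback operator $\mathcal S$.** Fix $\lambda\ge1$ and $\rho>0$. For $(\eta,w)\in H\times X$ different from $(0,0)$ we define

$$r=\|w\|_X+\frac{\|\eta\|^2}\rho,\qquad k=\lambda p(r),\qquad\kappa=\eta+k\,\mathcal Nw,\qquad\mathcal S(\eta,w)=\frac{\kappa}{\max\{\|\kappa\|,\|w\|_X\}}.\tag{2.4}$$

We let $\mathcal S(0,0)$ be the closed unit ball of $H$, and put $\kappa=0$ at the origin. Thus $\mathcal S$ is the Sign operator of [4, 10], applied to $\kappa$ and regularized at the level $\|w\|_X$.

### 2.3. Setting of the problem and results

Initial data are called *admissible* if

$$\chi_0,\varphi_0\in V,\qquad\widehat\beta(\varphi_0)\in L^1(\Omega),\qquad\varphi_0-m_0\in X.$$

All initial data below are admissible. We write $e=\chi+\ell\varphi$ and $G=\gamma\chi-\pi(\varphi)$. Let $F\in L^2_{\rm loc}([0,T);H)$. A *solution with source $F$* is a pair $(\chi,\varphi)$ such that, for every $t<T$,

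$$e\in H^1(0,t;H)\cap L^2(0,t;W),\qquad\varphi-m_0\in H^1(0,t;X)\cap L^\infty(0,t;V)\cap L^2(0,t;W),$$

and, for some $\xi\in L^2(0,t;H)$ with $\xi\in\beta(\varphi)$ a.e.,

$$\partial_te-\Delta e=F-\ell\Delta\varphi,\tag{2.5}$$

$$(\partial_t\varphi,v)_X+(-\nu\Delta\varphi+\xi,v)=(G,v)\qquad\text{for all }v\in H\cap X.\tag{2.6}$$

Such a solution exists for every $F$ and all admissible data. This is the case $A=0$ of the existence theorems in [10] and [9], the regularity of $e$ being that of the linear equation (2.5). Uniqueness follows from Lemma 3.1 below.

A *reference trajectory* is a solution $(\chi^*,\varphi^*)$ with a source $f^*$ such that

$$\|f^*\|+\|\chi^*\|_V+\|\varphi^*\|_V+\mathcal J(\varphi^*)+\|\partial_t\varphi^*\|_X\le C_*\qquad\text{a.e. in }(0,T).\tag{2.7}$$

We fix one, together with a number $\bar d\ge0$. The actual source is

$$f=f^*+d,\qquad\|d\|_{L^\infty(0,T;H)}\le\bar d,\tag{2.8}$$

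where $d$ is unknown to the controller. With $e^*=\chi^*+\ell\varphi^*$, the errors are $\eta=e-e^*$ and $w=\varphi-\varphi^*$.

**Problem $(P)$.** Find a solution with data $(\chi_0,\varphi_0)$ and source $F=f-\rho\sigma$, where

$$\sigma\in L^\infty(0,T;H),\qquad\sigma(t)\in\mathcal S(\eta(t),w(t))\quad\text{for a.e. }t.$$

The *reaching time* $T^*$ is the first time at which $(\eta,w)=(0,0)$. If there is none, we put $T^*=T$.

Assumptions (2.7) and (2.8) are in force throughout. Constants denoted by $c,c_0,c_1,\dots$ are called *structural*: they depend only on $\Omega,\ell,\nu,\gamma,\widehat\beta,\widehat\pi,m_0,C_*$ and $\bar d$. All thresholds below are uniform with respect to $d$.

**Theorem 2.1 (Well-posedness and invariance).** *Let $\lambda\ge1$ and $\rho>\bar d$. Then Problem $(P)$ has a unique solution $(\chi,\varphi,\sigma)$, and*

$$\varphi(t)=\varphi^*(t),\qquad\chi(t)=\chi^*(t)\qquad\text{for every }t\in[T^*,T).$$

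**Theorem 2.2 (Sliding mode for the phase).** *There are structural constants $\lambda_0$ and $c_0$ with the following property. For every $B\ge2$ there is $K_B$ such that, if*

$$\lambda\ge\lambda_0,\qquad\rho\ge K_B\lambda^2,\qquad\|\chi_0\|_Y+\|\varphi_0\|_V+\|\widehat\beta(\varphi_0)\|_{L^1(\Omega)}\le B,$$

*then $T^*\le c_0\lambda^{-1}\ln B$. In particular, for $\rho\ge K_B\lambda_0^2$, the choice $\lambda=(\rho/K_B)^{1/2}$ gives $T^*\le C_B\,\rho^{-1/2}$.*

**Theorem 2.3 (One feedback for all data).** *Let $T=+\infty$, and assume that $\widehat\beta(z)/z^2\to+\infty$ as $|z|\to\infty$. For every $\lambda\ge\lambda_0$ there is $\rho^*$ such that, if $\rho\ge\rho^*$, then $T^*<+\infty$ for all admissible initial data.*

**Theorem 2.4 (Sharp local threshold).** *Let $\lambda\ge1$ and $\rho>\bar d$. For every $\varepsilon>0$ there is $\tau>0$ such that $\|\eta(0)\|+\|w(0)\|_X\le\tau$ implies*

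$$T^*\le\varepsilon\qquad\text{and}\qquad\|\eta(t)\|+\|w(t)\|_X\le\varepsilon\quad\text{for all }t\in[0,T).$$

*If instead $\rho\le\bar d$, there are a disturbance satisfying (2.8) and data arbitrarily close to the reference for which no control with $\|u\|_{L^\infty(0,T;H)}\le\rho$ ever makes $(\eta,w)$ vanish.*

**Theorem 2.5 (Optimality of the order).** *Assume that $D(\beta)$ is bounded or that $\beta(z)=z^3$. Fix initial data with $\varphi_0\ne\varphi^*(0)$. There is $C_0>0$ such that, for every $\rho\ge1$ and every $u$ with $\|u\|_{L^\infty(0,T;H)}\le\rho$, the solution with source $f+u$ satisfies $\varphi(t)\ne\varphi^*(t)$ for $t<\min\{T,C_0\rho^{-1/2}\}$.*

**Remark 2.6.** By (3.9) below, every solution with a bounded source satisfies (2.7) on compact subintervals of $(0,T)$. Switching the feedback on at a positive time, we obtain from Theorem 2.2 global exact controllability to all such trajectories, in any time, by a control in $L^\infty(0,T;H)$.

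For the double obstacle potential and $T<\infty$, one may prescribe any $\varphi^*\in C^\infty(\overline\Omega\times[0,T])$ with values in $[-1,1]$ that is constant near $\partial\Omega$ and satisfies $\varphi^*-m_0\in X$. It suffices to take $\xi^*=0$ and $\gamma\chi^*=\mathcal N\partial_t\varphi^*-\nu\Delta\varphi^*+\pi(\varphi^*)$. The pure phases may then move and change their topology.

**Remark 2.7.** A feedback that reads only $a\chi+b\varphi$, with $a\ne0$, cannot have these properties. Consider the conserved system with the double obstacle potential, $\pi(z)=-z$ and the reference $(0,0)$. Let $\psi$ be a Neumann eigenfunction with $|\psi|\le1$, whose eigenvalue $\lambda_\psi$ is so large that $\theta=\lambda_\psi(\nu\lambda_\psi-1+\gamma b/a)>0$. For $0<\varepsilon<1$, the pair

$$\varphi=\varepsilon\exp(-\theta t)\psi,\qquad\chi=-b\varphi/a$$

is a solution with a source of size $O(\varepsilon)$. Since $a\chi+b\varphi\equiv0$, the feedback cannot distinguish it from the reference, yet $\varphi$ never reaches $0$.

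## 3. Estimates for the state system

By (2.6) and convexity, for a.e. $t$ and all $v\in V$ with $v-m_0\in X$,

$$(\partial_t\varphi,\varphi-v)_X+\mathcal J(\varphi)\le\mathcal J(v)+(G,\varphi-v).\tag{3.1}$$

The functional $\mathcal J(m_0+\cdot)$, extended by $+\infty$, is convex and l.s.c. on $X$, and $G\in L^2_{\rm loc}([0,T);Y)$. The chain rule [5, Lemme 3.3] therefore shows that $\mathcal J(\varphi)$ is locally absolutely continuous on $[0,T)$, with

$$\frac d{dt}\mathcal J(\varphi)+\|\partial_t\varphi\|_X^2=(G,\partial_t\varphi)\le\frac12\|G\|_Y^2+\frac12\|\partial_t\varphi\|_X^2.\tag{3.2}$$

In particular, the state at any time is an admissible datum.

The first lemma is a variant of the continuous dependence estimate of [10].

**Lemma 3.1.** *Consider two solutions with sources $F_1,F_2$. Put $\eta=e_1-e_2$, $w=\varphi_1-\varphi_2$ and $x=\|w\|_X$. Then*

$$\tfrac12(x^2)'+\tfrac\nu2\|w\|_V^2\le cx^2+\gamma(\eta,w),\tag{3.3}$$

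*and, for $0\le t-s\le1$,*

$$x(t)\le c\,x(s)+c\|\eta\|_{L^{4/3}(s,t;H)},\tag{3.4}$$

$$\|w\|_{L^2(s,t;V)}\le c\,x(s)+c\|\eta\|_{L^2(s,t;H)},\tag{3.5}$$

$$\sup_{[s,t]}(\|\eta\|+x)+\|\eta\|_{L^2(s,t;V)}+\|w\|_{L^2(s,t;V)}\le c\big(\|\eta(s)\|+x(s)+\|F_1-F_2\|_{L^1(s,t;H)}\big).\tag{3.6}$$

*Proof.* Test the difference of the equations (2.6) by $w$. Since $\beta$ is monotone and $\pi$ is Lipschitz continuous,

$$\tfrac12(x^2)'+\nu\|w\|_V^2\le c\|w\|^2+\gamma(\eta,w).$$

The inequality $\|w\|^2\le x\|w\|_V$ now gives (3.3). Together with Young's inequality, it also gives

$$\gamma(v,w)\le\tfrac\nu4\|w\|_V^2+c\,x^{2/3}\|v\|^{4/3}\qquad\text{for }v\in H.\tag{3.7}$$

The function $\|\cdot\|_X^{4/3}$ is of class $C^1$, so that $(x^{4/3})'\le cx^{4/3}+c\|\eta\|^{4/3}$. This implies (3.4). Estimate (3.5) follows from (3.3) and Gronwall's lemma. Finally, (2.5) yields

$$\frac d{dt}\|\eta\|^2+\|\nabla\eta\|^2\le\ell^2\|\nabla w\|^2+2\|F_1-F_2\|\,\|\eta\|.$$

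Adding a large multiple of (3.3) and using Gronwall's lemma, we obtain (3.6). ∎

**Lemma 3.2.** *Every solution satisfies, for a.e. $s$ and $t$ with $0<t-s\le1$,*

$$\|\varphi\|_W\le c\big(1+\|\varphi-m_0\|_X+\|e\|+\|\partial_t\varphi\|_X\big)\quad\text{at time }t,\tag{3.8}$$

$$\|\partial_t\varphi(t)\|_X\le c\|\partial_t\varphi(s)\|_X+c\|\partial_te\|_{L^{4/3}(s,t;H)},\tag{3.9}$$

$$\|\partial_t\varphi\|_{L^2(s,t;V)}\le c\|\partial_t\varphi(s)\|_X+c\|\partial_te\|_{L^2(s,t;H)}.\tag{3.10}$$

*Estimate (3.9) holds for every $s$ if $\|\partial_t\varphi(s)\|_X$ is replaced by $\limsup_{h\searrow0}h^{-1}\|\varphi(s+h)-\varphi(s)\|_X$. Moreover, for all $s<t$ and $0<2h\le t$,*

$$\int_s^t\|\partial_te\|^2\le\|\nabla e(s)\|^2+\int_s^t\|F-\ell\Delta\varphi\|^2,\tag{3.11}$$

$$\int_{t-h}^t\|\partial_te\|^2\le\frac1h\sup_{[t-2h,t]}\|e\|^2+2\int_{t-2h}^t\|F-\ell\Delta\varphi\|^2.\tag{3.12}$$

*Proof.* For (3.8), take $v=-\Delta\varphi$ in (2.6), and use the standard inequality $(\xi,-\Delta\varphi)\ge0$, elliptic regularity and (2.1). For (3.9) and (3.10), apply (3.4) and (3.5) to the solution and its time translate by $h$, divide by $h$, and let $h\searrow0$. Estimate (3.11) follows by testing (2.5) with $\partial_te$. Testing (2.5) with $e$ on $(t-2h,t-h)$, we find a time $s$ in that interval such that

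$$\|\nabla e(s)\|^2\le\frac1h\sup_{[t-2h,t]}\|e\|^2+\int_{t-2h}^t\|F-\ell\Delta\varphi\|^2.$$

Then (3.11) gives (3.12). ∎

For an interval $I=[t_0,t_1]\subset[0,T)$ of length at most $1$, we set

$$\Theta(I)=\|\partial_t\varphi\|_{L^\infty(I;X)}+\|\partial_te\|_{L^2(I;H)}.$$

By (2.7), (3.8) and (3.11), the reference satisfies $\|\varphi^*\|_W\le c$ and $\Theta(I)\le c$.

The next estimate is in the spirit of [19]. We give a direct proof.

**Lemma 3.3.** *If $\Theta=\Theta(I)$ is finite and $0<h<t_1-t_0$, then*

$$\int_{t_0}^{t_1-h}\Big\|\frac{\varphi(t+h)-\varphi(t)}h-\partial_t\varphi(t)\Big\|_X^2dt\le c\,\Theta^2h.$$

*Proof.* Write (3.1) at time $t$ with $v=\varphi(t+h)$, and compute $\mathcal J(\varphi(t+h))-\mathcal J(\varphi(t))$ from the identity in (3.2). This gives

$$\int_0^h\big(\partial_t\varphi(t+s)-\partial_t\varphi(t),\partial_t\varphi(t+s)\big)_Xds\le\int_0^h\big(G(t+s)-G(t),\partial_t\varphi(t+s)\big)ds.$$

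Consequently,

$$\int_0^h\|\partial_t\varphi(t+s)-\partial_t\varphi(t)\|_X^2ds\le\int_0^h\Big[\|\partial_t\varphi(t)\|_X^2-\|\partial_t\varphi(t+s)\|_X^2+2\big(G(t+s)-G(t),\partial_t\varphi(t+s)\big)\Big]ds.$$

For fixed $s$, integrate the bracket over $t\in(t_0,t_1-h)$. The first two terms cancel except on intervals of length at most $s$, and contribute at most $s\Theta^2$. By (3.10), both $\partial_t\varphi$ and $\partial_tG$ are bounded by $c\Theta$ in $L^2(I;H)$, so the last term contributes at most $cs\Theta^2$. The double integral of the left-hand side is therefore at most $c\Theta^2h^2$, and Jensen's inequality concludes the proof. ∎

## 4. The sliding variable

Let $\lambda\ge1$ and $\delta:=\rho-\bar d>0$. We consider a solution of $(P)$ on a time interval where $(\eta,w)\ne(0,0)$. With $r,k,\kappa$ as in (2.4), we put

$$x=\|w\|_X,\qquad y=\|\kappa\|,\qquad n=\|\eta\|+kx.$$

Since $k\ge1$, the properties of $p$ give

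$$\max\{x,y\}\le cn,\qquad n\le y+ckx,\qquad kx\le\lambda xp(x),\qquad n\le(\rho r)^{1/2}+\lambda rp(r).\tag{4.1}$$

By (2.7) and (3.8),

$$\|\partial_tw\|_X+\|w\|_W\le c\,(1+n+\|\partial_t\varphi\|_X).\tag{4.2}$$

**Lemma 4.1.** *There are structural constants $c_1$ and $\varepsilon_0\in(0,1)$ such that, setting*

$$g=c_1k\Big(\|\partial_tw\|_X+n+\frac{kn}\rho\|w\|_W\Big),$$

*we have, at almost every time at which $kn\le\varepsilon_0\rho$,*

$$\frac12(y^2)'+\frac{\rho y^2}{\max\{x,y\}}\le(\bar d+g)y+ck^2\|w\|_V^2,\tag{4.3}$$

$$\frac12\frac d{dt}\|\kappa\|_Y^2+\frac{\rho\|\kappa\|_Y^2}{\max\{x,y\}}\le c(1+\|w\|_W^2)+c\,(g+k+k\|w\|_W)\|\kappa\|_Y.\tag{4.4}$$

*Proof.* Locally in time, $k\in H^1$ and $\kappa\in H^1(H)\cap L^2(W)$. With $q=\ell w+k\mathcal Nw$, equation (2.5) gives

$$\partial_t\eta=\Delta\kappa-\Delta q+d-\rho\sigma,\qquad\partial_t\kappa-\Delta\kappa+\rho\sigma=d-\Delta q+\partial_t(k\mathcal Nw).\tag{4.5}$$

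Since $(-\Delta\kappa,\eta)=\|\nabla\kappa\|^2+k(\kappa,\Delta\mathcal Nw)$, the first equation and (2.2) imply

$$|(\partial_t\eta,\eta)|\le\|\nabla\kappa\|^2+ckn\|w\|_W+2\rho n.$$

From $r|p'(r)|\le p(r)$ and $x\le r$ we get

$$|k'|x\le k|r'|\le k\Big(\|\partial_tw\|_X+\frac2\rho|(\partial_t\eta,\eta)|\Big).$$

Therefore, for a suitable $c_1$,

$$\|\partial_t(k\mathcal Nw)\|_Y\le g+\frac{ck}\rho\|\nabla\kappa\|^2.\tag{4.6}$$

Test the second equation of (4.5) by $\kappa$. We have $(\nabla q,\nabla\kappa)\le\frac12\|\nabla\kappa\|^2+ck^2\|w\|_V^2$. The last term of (4.6) contributes at most $c\varepsilon_0\|\nabla\kappa\|^2$, which is absorbed if $\varepsilon_0$ is small. This proves (4.3).

If $Y=H$, we obtain (4.4) in the same way, using $\|\Delta q\|\le ck\|w\|_W$ instead. If $Y=V$, we test by $\kappa-\Delta\kappa$, which produces the dissipation $\|\nabla\kappa\|^2+\|\Delta\kappa\|^2$. The terms on the right are estimated by

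$$(d-\ell\Delta w,\kappa-\Delta\kappa)\le c(1+\|w\|_W)y+\tfrac12\|\Delta\kappa\|^2+c(1+\|w\|_W^2),$$

$$k|(\Delta\mathcal Nw,\kappa)_V|\le ck\|w\|_W\|\kappa\|_V.$$

Moreover, $\|\nabla\kappa\|^2\le y\|\Delta\kappa\|$ implies $\|\nabla\kappa\|^2\|\kappa\|_V\le2y(\|\nabla\kappa\|^2+\|\Delta\kappa\|^2)$. Hence the last term of (4.6) is absorbed again. ∎

**The Lyapunov function.** We insert $(\eta,w)=(\kappa,w)-kx^2$ in (3.3), use (3.7), and multiply by $\frac43x^{-2/3}$. For some $c_2\ge1$ we obtain

$$(x^{4/3})'+\tfrac43\gamma kx^{4/3}+\tfrac\nu3x^{-2/3}\|w\|_V^2\le c_2(x^{4/3}+y^{4/3}),\tag{4.7}$$

where the third term is read as $0$ when $w=0$. We define

$$\Upsilon=x^{4/3}+\Lambda y^{7/3},\qquad\Lambda=c_2/\delta.$$

By (4.1), $\Upsilon$ is continuous on $[0,T)$. It vanishes exactly when $(\eta,w)=(0,0)$, and it is locally absolutely continuous where it is positive.

**Lemma 4.2.** *After decreasing $\varepsilon_0$ if necessary, at almost every time at which*

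$$kn\le\varepsilon_0\delta,\qquad k^2x^{2/3}y^{1/3}\le\varepsilon_0\delta,\qquad\rho\le\varepsilon_0\delta k,\tag{4.8}$$

*we have*

$$\Upsilon'+\gamma k\Upsilon\le3\Lambda y^{4/3}(g-\delta/2)^+.\tag{4.9}$$

*Proof.* Multiply (4.3) by $\frac73\Lambda y^{1/3}$ and use $y^{7/3}/\max\{x,y\}\ge y^{4/3}-x^{4/3}$. This gives

$$\Lambda(y^{7/3})'+\tfrac76c_2y^{4/3}\le\tfrac73\Lambda(g-\delta/2)y^{4/3}+\frac{c\rho}\delta x^{4/3}+\frac c\delta k^2y^{1/3}\|w\|_V^2.$$

Add (4.7). The second condition in (4.8) absorbs the term containing $\|w\|_V^2$. The third gives $c_2+c\rho/\delta\le\gamma k/3$. The first gives $\frac16c_2y^{4/3}\ge\gamma k\Lambda y^{7/3}$. ∎

## 5. Well-posedness and local sliding mode

The following proposition is the core of the paper.

**Proposition 5.1.** *There are an absolute constant $\alpha\ge2$ and a structural constant $M_0\ge3$ with the following property. Let $\lambda\ge1$ and $\rho>\bar d$. Consider a solution of $(P)$, an interval $I=[t_0,t_1]\subset[0,T)$ of length at most $1$, and a real number*

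$$M\ge\max\{M_0,\ \lambda,\ \rho,\ 1/\delta,\ \exp(\rho/\delta),\ \Theta(I)\}.\tag{5.1}$$

*Assume that $3\Upsilon(t_0)\le M^{-\alpha}$. Then, for $t\in[t_0,t_1-1/M]$, we have $\Upsilon(t)\le3\Upsilon(t_0)$, and*

$$\Upsilon(t)=0\qquad\text{if}\quad t-t_0\ge\frac4{\gamma\lambda\,|\ln(3\Upsilon(t_0))|}.$$

*Proof.* We work at times $t\in[t_0,t_1-1/M]$ at which $0<\Upsilon\le M^{-\alpha}$. We write $a\preceq b$ if $a\le cM^jb$, with $c$ structural and $j$ absolute, both independent of $\alpha$ and $M_0$. If $M_0\ge c$, then $cM^j\le\Upsilon^{-(j+1)/\alpha}$. Thus, by taking $\alpha$ and $M_0$ large, each of the finitely many such factors below can be absorbed by an arbitrarily small power of $\Upsilon$.

**The size of the gain.** We have $M^{-1}\le\Lambda\le cM$, and $xp(x)\le cx^{4/7}$ for $x\le1$. Hence (4.1) gives

$$x\le\Upsilon^{3/4},\qquad y+n\preceq\Upsilon^{3/7},\qquad r\preceq\Upsilon^{3/4}.\tag{5.2}$$

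Conversely, at any time at which $r\le1$, (4.1) gives $y\le cMr^{1/2}$, and so

$$\Upsilon\le cM^4r.\tag{5.3}$$

It follows that $\Upsilon^2\le r\le\Upsilon^{1/2}$, whence

$$\tfrac14\lambda p(\Upsilon)\le k\le4\lambda p(\Upsilon).\tag{5.4}$$

The first two conditions in (4.8) follow from (5.2) and (5.4). The third holds for large $M_0$, since $k\ge\ln^2M\ge(\rho/\delta)\ln M_0$. Thus (4.9) is available.

**The velocity of the phase error.** For integers $j\ge0$, put

$$E_j(t)=\big\|2^j\big(w(t+2^{-j})-w(t)\big)-\partial_tw(t)\big\|_X$$

if $t+2^{-j}\le t_1$, and $E_j(t)=0$ otherwise. Define $\Xi\ge1$ on $I$ by

$$\Xi^2=1+\sum_{j\ge0}2^{9j/10}E_j^2.$$

Lemma 3.3, applied to $\varphi$ and to $\varphi^*$, gives $\int_IE_j^2\le cM^22^{-j}$. Hence

$$\int_I\Xi^2\le cM^2\le M^3.\tag{5.5}$$

Fix $t$, write $\Upsilon=\Upsilon(t)$, and choose $h=2^{-j}\in(\frac12\Upsilon^{1/2},\Upsilon^{1/2}]$. Then $h\le1/M$, so that $t+h\in I$. By (3.6) and (5.2),

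$$\sup_{[t,t+h]}\|\eta\|\le c\,(n(t)+\rho h)\preceq\Upsilon^{3/7}.$$

By (3.4), and since $\frac38+\frac37>\frac34$,

$$x(t+h)\preceq\Upsilon^{3/4}+h^{3/4}\Upsilon^{3/7}\preceq\Upsilon^{3/4}.$$

Therefore

$$\|\partial_tw(t)\|_X\le\frac{x(t+h)+x(t)}h+h^{9/20}\,\Xi(t)\preceq\Upsilon^{1/4}+\Upsilon^{9/40}\,\Xi(t)\preceq\Upsilon^{9/40}\,\Xi(t).$$

As $\|w\|_W\preceq1$ by (4.2), we conclude that $g\preceq p(\Upsilon)^2\,\Upsilon^{9/40}\,\Xi$.

**Conclusion of the proof.** We have $(g-\delta/2)^+\le g^2/(2\delta)$ and $\Lambda y^{4/3}\preceq\Upsilon^{4/7}$. Hence the right-hand side of (4.9) is

$$\preceq p(\Upsilon)^4\,\Upsilon^{4/7+9/20}\,\Xi^2,\qquad\text{where}\quad\frac47+\frac9{20}=\frac{143}{140}>1.$$

For $\alpha$ and $M_0$ large, it follows that

$$\Upsilon'+\tfrac14\gamma\lambda\,p(\Upsilon)\Upsilon\le M^{-3}\,\Xi^2\,\Upsilon.$$

Set $Z(t)=\Upsilon(t)\exp\big(1-M^{-3}\int_{t_0}^t\Xi^2\big)$. By (5.5), $\Upsilon\le Z\le3\Upsilon$ and $Z(t_0)<M^{-\alpha}$. Since $p$ is nonincreasing,

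$$Z'\le-\tfrac14\gamma\lambda\,p(Z)Z$$

on every subinterval of $[t_0,t_1-1/M]$ where $0<Z<M^{-\alpha}$. Being continuous, $Z$ can neither exceed $Z(t_0)$ nor leave the value $0$. The bound on its extinction time follows from (2.3). ∎

**Proof of Theorem 2.1.** On each set $\{1/j\le\|\eta\|+\|w\|_X\le j\}$, the gain $k$ is bounded and Lipschitz continuous, and the denominator in (2.4) is bounded below. Hence $\mathcal S$ is Lipschitz continuous there.

Multiply $\mathcal S$ by a Lipschitz cutoff with values in $[0,1]$ that vanishes near the origin and equals $1$ for $\|\eta\|+\|w\|_X\ge1/j$. By (3.6), the errors produced by all $\sigma$ with $\|\sigma\|\le1$ are uniformly bounded on bounded time intervals. By (3.6) again, the map that sends $\sigma$ to the truncated feedback is a contraction on short intervals. So each truncated problem has a unique solution.

Letting $j\to\infty$, we obtain a unique solution of $(P)$ on a maximal interval $[0,T^*)$ on which the error is nonzero. If $T^*<T$, the boundedness of $\sigma$ allows us to extend it to $[0,T^*]$, and the error vanishes at $T^*$. We continue it by the reference, with $\sigma=d/\rho\in\mathcal S(0,0)$.

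It remains to show that no solution leaves the reference. Suppose that the error vanishes at $t_0$. Then (3.6) gives $x(t_0+h)\le c\rho h$, so that

$$\|\varphi(t_0+h)-\varphi(t_0)\|_X\le c(1+\rho)h\qquad\text{for small }h.$$

By Lemma 3.2, $\Theta(I)<\infty$ for every $I=[t_0,t_1]\subset[0,T)$ of length at most $1$. Proposition 5.1, with $M$ arbitrarily large, gives $\Upsilon=0$ on $I$. We iterate this argument. Finally, $\sigma$ is determined by (2.5). ∎

**Proof of Theorem 2.4.** Fix $t_1\in(0,T)$ with $t_1\le1$, and let $\tau\le t_1/4$. Constants $C$ may depend on $\lambda$ and $\rho$, but not on $\tau$ or on the data. By (3.6) and (2.7),

$$\sup_{[0,2\tau]}(\|\eta\|+x)\le C\tau,\qquad\int_0^{2\tau}\big(\|e\|_V^2+\|G\|_V^2\big)\le C\tau.\tag{5.6}$$

Choose $s_0\in(0,\tau)$ at which the reference satisfies (2.7) and (3.1), and put $v=\varphi^*(s_0)$. On $[0,2\tau]$ we have $\|\varphi-v\|_X\le C\tau$. Hence (3.1) for the reference at $s_0$, tested with $\varphi(t)$, gives

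$$\mathcal J(\varphi(t))\ge\mathcal J(v)-C\tau\qquad\text{for }t\in[0,2\tau].$$

On the other hand, integrating (3.1) for $\varphi$ over $(0,\tau)$ and using (5.6), we get

$$\int_0^\tau\big(\mathcal J(\varphi)-\mathcal J(v)\big)\le C\tau^2.$$

So $\mathcal J(\varphi(s_1))\le\mathcal J(v)+C\tau$ for some $s_1\in(0,\tau)$. Integrating (3.2) over $(s_1,2\tau)$ gives $\int_\tau^{2\tau}\|\partial_t\varphi\|_X^2\le C\tau$. Thus there is $t_0\in(\tau,2\tau)$ at which $\varphi$ is differentiable in $X$ and

$$\|\partial_t\varphi(t_0)\|_X+\|e(t_0)\|_V\le C.$$

By (3.6), $\|\eta\|+x\le C$ on $[0,t_1]$. Then (3.8), (3.9) and (3.11) yield, for a.e. $t\in(t_0,t_1)$,

$$\|\partial_t\varphi(t)\|_X^2+\int_{t_0}^t\|\partial_te\|^2\le C+C\int_{t_0}^t\|\partial_t\varphi\|_X^2.$$

By Gronwall's lemma, $\Theta([t_0,t_1])\le C$. We may therefore fix $M\ge4/t_1$ satisfying (5.1), independently of $\tau$. By (5.6) and (4.1), $\Upsilon(t_0)\to0$ uniformly as $\tau\to0$. The first assertion follows from (5.6), Proposition 5.1, (5.2) and Theorem 2.1.

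If $\rho\le\bar d$, take $d=\bar d\,|\Omega|^{-1/2}$, $\varphi_0=\varphi^*(0)$ and $\chi_0=\chi^*(0)+\tau$ with $\tau>0$. For every control of amplitude at most $\rho$,

$$\frac d{dt}\int_\Omega\eta\ge(\bar d-\rho)|\Omega|^{1/2}\ge0.$$

Hence $\int_\Omega\eta$ remains positive. ∎

## 6. Sliding mode for large data

This section contains the proof of Theorem 2.2. We assume $\lambda\ge\lambda_0\ge3$ and $\rho\ge K\lambda^2$, with $K\ge\max\{1,2\bar d\}$, so that $\delta\ge\rho/2$. We shall increase $\lambda_0$ independently of $B$, and $K$ depending on $B$. The constants $c$ do not depend on $B$. All estimates are on $[0,T^*)$, and we write $\mathcal J$ for $\mathcal J(\varphi)$.

**First a priori estimate.** By (2.1) and (2.7), $\|w\|_V^2\le c(1+x^2+\mathcal J)$. Take $v=\varphi^*$ in (3.1), and use $\chi=\chi^*+\kappa-\ell w-k\mathcal Nw$. This gives

$$\tfrac12(x^2)'+\gamma kx^2+\mathcal J\le c(1+x+\|w\|^2)+\gamma\|\kappa\|_Yx\le c(1+x^2)+\tfrac12\mathcal J+\gamma\|\kappa\|_Yx.$$

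For large $\lambda_0$ and some $c_3\ge1$, we infer that

$$(x^2)'+\gamma kx^2+\mathcal J\le\frac\gamma8c_3^2+\frac{2\gamma}k\|\kappa\|_Y^2.\tag{6.1}$$

The same expression for $\chi$, inserted in (3.2), yields

$$\mathcal J'+\tfrac12\|\partial_t\varphi\|_X^2\le c\big(1+\mathcal J+\|\kappa\|_Y^2+k^2x^2\big).\tag{6.2}$$

**Second a priori estimate.** We claim that there is $t_1\le c\lambda^{-1}\ln B$ such that, on $[t_1,T^*)$,

$$x\le c\lambda^{-1/2},\qquad n+\|\kappa\|_Y\le c\lambda^{1/2}\ln^2\lambda,\qquad\mathcal J\le c\ln^2\lambda,\qquad kn\le\varepsilon_0\delta.\tag{6.3}$$

Put $R_0=c_4B$ with $c_4\ge1$, and $R_1=c_3\lambda^{-1/2}$. For large $\lambda_0$ we have $R_1\le1$. Let $R$ solve

$$R'=-\tfrac18\gamma\,\omega R,\qquad\omega:=\lambda p(R),\qquad R(0)=R_0,$$

until the time $t_1$ at which it reaches $R_1$, and let $R=R_1$ afterwards. By (2.3), $t_1\le c\lambda^{-1}\ln B$. The function $\omega\ge\lambda$ is nondecreasing, and $\omega R\ge1$.

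For a number $a\in(0,1]$ to be chosen, set

$$\mathcal U=x^2+\frac a\omega\,\mathcal J+\frac1{\omega^2}\|\kappa\|_Y^2.$$

By (4.1), $\mathcal U(0)\le cB^2$, so we can fix $c_4$ such that $\mathcal U(0)<R_0^2$. We show that $\mathcal U<R^2$ at all times.

As long as $\mathcal U\le R^2$, we have $x\le R$ and $\|\kappa\|_Y\le\omega R$. Moreover, $kx\le\lambda xp(x)\le\omega R$, so that $n\le c\omega R$. For large $K$ this gives

$$r\le R+cK^{-1}p(R)^2R^2\le2R,\qquad\text{whence}\qquad k\ge\lambda p(2R)\ge\omega/2.$$

Let $\varepsilon_1\in(0,\varepsilon_0/2]$ be a structural constant to be chosen. Since $r\le2R_0$, (4.1) gives, for large $K$,

$$k^2n\le\lambda^2\rho^{1/2}p(r)^2\big(r^{1/2}+rp(r)\big)\le C_BK^{-1/2}\lambda\rho\le\varepsilon_1\lambda\rho.$$

In particular,

$$kn\le\varepsilon_1\rho\le\varepsilon_0\delta,\qquad\frac\rho{\max\{x,y\}}\ge\frac{k^2}{c\,\varepsilon_1\omega}.$$

Put $P=\|\partial_t\varphi\|_X+\omega R$. By (4.2), the right-hand side of (4.4) is at most $cP^2+ckP\|\kappa\|_Y$. If $\lambda_0\ge1/\varepsilon_1$, Young's inequality and $k\ge\omega/2$ yield

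$$\frac d{dt}\|\kappa\|_Y^2+\frac\omega{c\,\varepsilon_1}\|\kappa\|_Y^2\le c\,\varepsilon_1\omega P^2.\tag{6.4}$$

We combine (6.1), (6.2) and (6.4). Since $\omega'\ge0$ and $c_3^2\le\omega R^2$,

$$\mathcal U'\le-\frac\gamma2\omega x^2-(1-ca)\mathcal J-\Big(\frac1{c\varepsilon_1}-4\gamma\Big)\frac{\|\kappa\|_Y^2}\omega-\Big(\frac a2-c\varepsilon_1\Big)\frac{\|\partial_t\varphi\|_X^2}\omega+\Big(\frac\gamma8+ca+c\varepsilon_1\Big)\omega R^2.$$

Choosing first $a$ and then $\varepsilon_1$ small, we obtain $\mathcal U'+\frac\gamma2\omega\,\mathcal U\le\frac\gamma4\omega R^2$. As $(R^2)'\ge-\frac\gamma4\omega R^2$, this implies

$$(\mathcal U-R^2)'\le-\frac\gamma2\omega\,(\mathcal U-R^2).$$

Hence $\mathcal U-R^2$ remains negative. For $t\ge t_1$ we have $R=R_1$ and $\omega\le c\lambda\ln^2\lambda$, and (6.3) follows.

**Third a priori estimate.** Put $h=\rho^{-3/4}$ and $t_2=t_1+2h\le t_1+2/\lambda$. Let $t\in[t_2,T^*)$. By (6.3) and $\lambda\le\rho^{1/2}$,

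$$\|e\|+n+\|\kappa\|_Y\le c\rho^{1/4}\ln^2\rho\qquad\text{on }[t-2h,t].$$

Integrating (6.2) and then using (3.8), we find

$$\int_{t-2h}^t\big(\|\partial_t\varphi\|_X^2+\|\Delta\varphi\|^2\big)\le c\ln^4\rho.$$

Since $\|F\|\le c\rho$, (3.12) gives

$$\int_{t-h}^t\|\partial_te\|^2\le c\rho^{5/4}\ln^4\rho.\tag{6.5}$$

We average (3.9) over $s\in(t-h,t)$ and use Hölder's inequality. For a.e. $t\in(t_2,T^*)$ we get

$$\|\partial_t\varphi(t)\|_X\le c\big(h^{-1/2}+h^{1/4}\rho^{5/8}\big)\ln^2\rho\le c\rho^{7/16}\ln^2\rho.\tag{6.6}$$

Any interval $I\subset[t_2,T^*)$ of length at most $1$ is covered by at most $2/h$ intervals as in (6.5). Hence $\Theta(I)\le c\rho\ln^2\rho$. For large $K$, condition (5.1) therefore holds on all such intervals with $M=\rho^2$.

**Conclusion of the proof.** On $[t_2,T^*)$, (6.3) gives $\Upsilon\le1$ if $\lambda_0$ is large. It also gives

$$k^2x^{2/3}y^{1/3}\le c\lambda^2x^{1/2}y^{1/3}\le c\lambda^2\le c\rho/K.$$

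As $\rho\le2\delta$ and $k\ge\lambda_0$, all three conditions (4.8) hold for large $\lambda_0$ and $K$. Next, $y^2\le(\rho\Upsilon)^{6/7}$ and $k^2x^2\le c\lambda^2x$. Hence $r\le c\Upsilon^{3/4}$, and so $k\ge\lambda p(\Upsilon)/c$.

Suppose that $3\Upsilon\ge M^{-\alpha}$. Then either $r\ge1$ or (5.3) applies, and in both cases $k\le c\lambda\ln^2\rho$. By (4.2), (6.3) and (6.6),

$$g\le c\lambda\rho^{7/16}\ln^4\rho\le c\rho^{15/16}\ln^4\rho\le\delta/2$$

for large $K$. Thus (4.9) gives $\Upsilon'\le-\lambda p(\Upsilon)\Upsilon/c$ as long as $3\Upsilon\ge M^{-\alpha}$.

By (2.3), either $T^*\le t_2+c/\lambda$, or there is $t_3\in[t_2,t_2+c/\lambda]$ with $3\Upsilon(t_3)\le M^{-\alpha}$. In the second case, put $t_4=t_3+(1+4/\gamma)/\lambda$. For large $\lambda_0$ we have $t_4-t_3\le1$. If $T^*>t_4$, Proposition 5.1 on $[t_3,t_4]$ would give $\Upsilon(t_4-1/\lambda)=0$, contradicting the definition of $T^*$. In all cases,

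$$T^*\le t_1+c/\lambda\le c_0\lambda^{-1}\ln B.\qquad∎$$

## 7. A feedback independent of the initial data

We prove Theorem 2.3. Fix $\lambda\ge\lambda_0$, and let $\rho\ge2(C_*+\bar d)+1$. Constants $C$ may depend on $\lambda$, but not on $\rho$ or on the data. We work on $[0,T^*)$.

By the growth assumption, for every $\varepsilon>0$,

$$\|\varphi\|^2\le\varepsilon\mathcal J(\varphi)+C_\varepsilon.\tag{7.1}$$

Hence, for a suitable additive constant $c$, the energy

$$\mathcal E=\frac\gamma{2\ell}\|\chi\|^2+\mathcal J(\varphi)+\int_\Omega\widehat\pi(\varphi)+c$$

is at least $1$ and is comparable to $1+\|\chi\|^2+\mathcal J(\varphi)$. Also, since $p(r)\le p(x)$,

$$x+kx+k^2x+\|\chi-\kappa\|\le C(1+\|\varphi\|).\tag{7.2}$$

**First estimate.** By (3.10), $\partial_t\varphi\in L^2_{\rm loc}(0,\infty;V)$. Testing the energy balance by $\gamma\chi/\ell$ and adding the identity in (3.2), we get

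$$\mathcal E'+\|\partial_t\varphi\|_X^2\le\frac\gamma\ell(f-\rho\sigma,\chi).$$

From $(\sigma,\kappa)\ge y-x$ and (7.2) we have $(\sigma,\chi)\ge\|\chi\|-C(1+\|\varphi\|)$. As $\|f\|\le\rho/2$, it follows that

$$\frac1\rho(\mathcal E^{3/2})'+\frac1\rho\|\partial_t\varphi\|_X^2+\frac1c\|\chi\|^2\le C\mathcal E^{1/2}(1+\|\varphi\|).\tag{7.3}$$

**Second estimate.** Inequality (3.1) with $v=m_0$ gives

$$\frac12\frac d{dt}\|\varphi-m_0\|_X^2+\mathcal J(\varphi)\le c\,\mathcal E^{1/2}(1+\|\varphi\|).\tag{7.4}$$

**Third estimate.** Test the equation $\partial_t\eta-\Delta\eta+\rho\sigma=d-\ell\Delta w$ by $\eta$ if $Y=H$, and by $\eta-\Delta\eta$ if $Y=V$. By (3.8),

$$\frac d{dt}\|\eta\|_Y^2+2\rho(\sigma,\eta)_Y\le c(1+\|\eta\|^2+\|w\|_W^2)\le c_5\big(\mathcal E+\|\partial_t\varphi\|_X^2\big).\tag{7.5}$$

Moreover, by (2.1) and (7.2),

$$2(\sigma,\eta)_Y\ge\frac{\|\kappa\|_Y^2-k^2\|\mathcal Nw\|_Y^2}{\max\{x,y\}}\ge\|\kappa\|_Y-x-ck^2x\ge\|\eta\|_Y-C(1+\|\varphi\|).$$

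**Conclusion of the proof.** Let

$$\mathcal L=\frac{\mathcal E^{3/2}}\rho+\frac12\|\varphi-m_0\|_X^2+\frac{\|\eta\|_Y^2}{c_5\rho}.$$

Adding (7.3), (7.4), and (7.5) divided by $c_5\rho$, we obtain

$$\mathcal L'+\frac1c\big(\mathcal E+\|\eta\|_Y\big)\le C\mathcal E^{1/2}(1+\|\varphi\|)+\frac{\mathcal E}\rho.$$

By (7.1), for large $\rho$ the right-hand side is at most $\mathcal E/(2c)+C$. Since $\mathcal L\ge0$, either $T^*\le\mathcal L(0)$, or $\mathcal E+\|\eta\|_Y\le C$ at some time $t_0\le\mathcal L(0)$.

In the second case, the state at $t_0$ satisfies the bound of Theorem 2.2 with some $B$ independent of $\rho$ and of the data. We require in addition that $\rho\ge K_B\lambda^2$, and apply that theorem from time $t_0$. ∎

## 8. Optimality of the reaching time

We prove Theorem 2.5. Constants $C$ may now depend on the data, but not on $\rho$ or $u$. Let $t<T$ with $t\le1$, and put $b=1+\rho t$. By (3.6), $\|e\|\le Cb$ on $[0,t]$. Taking $v=\varphi_0$ in (3.1), we find

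$$\frac12\|\varphi(t)-\varphi_0\|_X^2+\int_0^t\mathcal J(\varphi)\le C\int_0^t(b+\|\varphi\|)(1+\|\varphi\|).\tag{8.1}$$

Since $W\cap X$ is dense in $X$, we can fix $v\in W\cap X$ with $(\varphi^*(0)-\varphi_0,v)_X=1$.

If $D(\beta)$ is bounded, (8.1) gives

$$|(\varphi(t)-\varphi_0,v)_X|\le C(tb)^{1/2}.$$

If $\beta(z)=z^3$, (8.1) and Young's inequality give $\int_0^t\|\varphi\|_{L^4}^4\le Ctb^{4/3}$. By Hölder's inequality, $\int_0^t\|\varphi\|_{L^4}^3\le Ctb$. Testing (2.6) by $v\in W\subset L^\infty(\Omega)$ and moving the Laplacian onto $v$, we obtain

$$|(\varphi(t)-\varphi_0,v)_X|\le Ctb.$$

Finally, $\|\varphi^*(t)-\varphi^*(0)\|_X\le C_*t$. In both cases, the equality $\varphi(t)=\varphi^*(t)$ therefore implies

$$1\le C\big(tb+(tb)^{1/2}\big),\qquad\text{that is,}\qquad t+\rho t^2\ge1/C.$$

Since $\rho\ge1$, this forces $t\ge C_0\rho^{-1/2}$ for some $C_0\in(0,1]$. ∎
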